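\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsfonts,amssymb,amsmath,dsfont,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\proba}{\mathds{P}}
\newcommand{\mean}{\mathds{E}}
\newcommand{\var}{\mathds{V}}
\newcommand{\one}{\mathds{1}}
\newcommand{\integers}{\mathds{Z}}
\newcommand{\reals}{\mathds{R}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mV}{\mathcal{V}}

\title{Possible Limit Distributions of Two Compound Poisson Variables,\\Conditionally on Their Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Apart from trivial cases, two independent Skellam variables with parameters proportional to $n$ have a Gaussian limit when they are conditioned to be equal \citep{PD21}. Which limits become possible if jumps other than $\pm 1$ are allowed? We show that all of them do.

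\begin{proposition}\label{th:main}
Given two finite measures $\lambda$ and $\lambda'$ on $\integers$, let $S_n = \sum_j j N_j$ and $S'_n = \sum_j j N'_j$, where the $N_j$ and $N'_j$ are independent Poisson variables of means $n \lambda(j)$ and $n \lambda'(j)$. Set $X_n = (S_n \mid S_n = S'_n)$.
\begin{enumerate}
\item\label{item:universal} Let $\nu$ be any probability law on $\reals$, let $E \in \reals$, and let $(a_n)$ be a positive nondecreasing sequence with
\begin{equation}\label{eq:scale}
    \frac{a_n}{\sqrt{n}} \to +\infty
    \qquad \text{and} \qquad
    \log \frac{a_{n+1}}{a_n} = O(n^{\gamma - 1}) \quad \text{for some } \gamma < \frac{1}{2}.
\end{equation}
Then there exist $\lambda$ and $\lambda'$, independent of $n$, such that
\[
    \frac{X_n - n E}{a_n} \underset{n \to +\infty}{\longrightarrow} \nu \quad \text{in distribution.}
\]
They can be obtained by adding measures of arbitrarily small mass to any given Skellam jump measures $\tau_A \delta_1 + \tau_B \delta_{-1}$ and $\tau_C \delta_1 + \tau_D \delta_{-1}$.
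\item\label{item:scales} Conversely, let $\lambda$ and $\lambda'$ be arbitrary, and suppose that $(X_n - b_n) / a_n$, with $a_n > 0$ and $b_n \in \reals$, converges in distribution to a law $\nu$ other than a Dirac measure. Then, for some constants $c, C > 0$,
\[
    c \sqrt{n} \le a_n \le e^{C \sqrt{n}}.
\]
Moreover, if $a_n / \sqrt{n}$ does not tend to infinity, then $\nu$ has a density.
\end{enumerate}
\end{proposition}

In particular, every law is a limit at the scale $n^H$ if and only if $H > 1/2$. At the scale $\exp(n^\gamma)$, every law is a limit if $0 < \gamma < 1/2$, and only Dirac measures can be limits if $\gamma > 1/2$. Since $S_n$ is distributed as a sum of $n$ independent copies of $S_1$, part~\ref{item:universal} also determines the possible limit laws of two independent random walks on $\integers$ conditioned to meet at time $n$.

The convergence in part~\ref{item:universal} holds along all integers. Without the conditioning, only stable laws are such limits, and only infinitely divisible laws are limits along subsequences \citep[Chapter~XVII]{F71}. The conditional limit theorems that we know of start from hypotheses on the summands and obtain one family of limits. Gaussian limits are given by \cite{H79} and \cite{J01}, with a rate by \cite{KLP19}, and for colliding planar walks by \citet[Proposition~3.1]{NN26}. Stable bridges are obtained by \cite{L68}, and Bessel approximations by \cite{DS26}. We are not aware of an earlier description of the set of all limits.

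Our construction borrows two classical ideas. The first is to use widely separated jump sizes, as in the universal laws of \cite{D40}, which concern subsequences. The second is that a large deviation of a sum with stretched exponential tails is caused by a single jump \citep{N69,AL11}. We prove the uniform version of this principle that we need.

The measures that we build have very heavy tails, and we do not classify the limits under moment assumptions. We also leave open which densities occur at the scale $\sqrt{n}$, and what happens at the scale $\exp(\sqrt{n})$.

Part~\ref{item:universal} is proved in the first two sections. There, we may assume that $\gamma > 0$ and, replacing $a_n$ by $\max(a_n, 1)$, that $a_n \ge 1$. We fix $\beta$ and $\delta > 0$ such that $\gamma < \beta$, $4 \delta < \beta$ and $\beta + \delta < 1/2$, and we set
\[
    W_s = s\, a_s, \qquad \Delta = n^{1/2 + \delta}, \qquad J = \{ s \in \integers : |s - n| \le \Delta \}.
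\]
Then $\log W_s = O(s^\gamma)$ and, uniformly for $s \in J$,
\begin{equation}\label{eq:window}
    a_s \sim a_n \qquad \text{and} \qquad e^{-s^\beta} \sim e^{-n^\beta}.
\end{equation}

\section{Building Block: One Variable Has a Prescribed Profile}\label{sec:block}

Informally, $S_n$ will contain \emph{clocks}, which tick at a constant rate and make an enormous jump at each tick. For $S_n$ to have a moderate size, the ticks of the largest clocks must be cancelled. The cheapest way to do so will be a single rare jump, tuned to a time $s$ close to $n$. This jump carries an additional displacement, whose law we are free to choose for each $s$.

The construction depends on an integer $k_0 \ge 1$, on increasing positive integers $(M_\ell)_{\ell \ge k_0}$, and on \emph{profiles} $f_s : \integers \to [0,1]$, for $s \ge 1$, such that
\begin{equation}\label{eq:profile}
    f_s(y) \le e^{1 - |y| / W_s}.
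\end{equation}
Let $\mL$ be the set of the even integers $\ell \ge k_0$, or that of the odd ones. The letters $c$ and $C$ stand for positive constants that may change from line to line. \emph{Neither these constants nor the meaning of ``$n$ large enough'' depend on the profiles or on the $M_\ell$.}

Let $\mP$ be a Poisson process of points $(s, y) \in \integers_{\ge 1} \times \integers$ with intensity $n e^{-s^\beta} f_s(y)$. We call $s$ the \emph{weight} of the point. The mean number of points of weight $s$ is $n r_s$, where
\[
    r_s = e^{-s^\beta} \sum_y f_s(y) \le C W_s e^{-s^\beta}.
\]
Let $U_n$ be the total weight of $\mP$, and set
\[
    \rho = \sum_s s\, r_s, \qquad Z = U_n - \rho n, \qquad v = (1 + \rho) n, \qquad \mu = \tau_A - \tau_B.
\]
We define $Y_n$ as the sum of three independent terms:
\begin{itemize}
\item a Skellam variable of parameters $n \tau_A$ and $n \tau_B$,
\item the sum of $y + \lfloor (E - \mu) s \rfloor$ over the points $(s, y)$ of $\mP$,
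\item a Poisson variable, or its opposite, whose mean cancels that of the second term.
\end{itemize}
By~\eqref{eq:profile} and $\gamma < \beta$, we have
\begin{equation}\label{eq:moments}
    \rho \le C, \qquad \mean(Z^2) \le C n, \qquad \mean\big( (Y_n - \mu n)^2 \big) \le C n.
\end{equation}
For $\ell \in \mL$, let $\Pi_\ell$ and $\widetilde{\Pi}_\ell$ be Poisson counting processes of rate $1$, independent of each other and of everything else. The clock $K_\ell$ and the variable $S_n$ are defined by
\[
    K_\ell(u) = \Pi_\ell(2^{-\ell} v) - \widetilde{\Pi}_\ell(2^{-\ell} u),
    \qquad
    S_n = Y_n + \sum_{\ell \in \mL} M_\ell K_\ell(U_n).
\]
Almost surely, only finitely many terms are nonzero.

This variable has the form required in Proposition~\ref{th:main}, with a finite measure $\lambda$ independent of $n$. Indeed, besides the unit jumps, it has jumps $M_\ell$ at rate $2^{-\ell} (1 + \rho)$, and each point $(s, y)$ of $\mP$ contributes one jump $y + \lfloor (E - \mu) s \rfloor - \sum_{\ell} M_\ell \xi_\ell$, where the $\xi_\ell$ are independent Poisson variables of means $2^{-\ell} s$.

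For $h \ge k_0$, let $\mV_h(u)$ be the event that $K_\ell(u) = 0$ for all $\ell \in \mL$ with $\ell > h$, and let $\mV_h = \mV_h(U_n)$. On this event, the law of $S_n$ is a blurred copy of the profiles of index close to $n$.

\begin{lemma}[Prescribed profile]\label{th:profile}
Fix $h \ge k_0$. For $n$ large enough, there are a number $\kappa_h$ and a random pair of integers $(\sigma_h, R_h)$, depending on $n$, such that the following holds with $p_h(x) = \mean\big( f_{\sigma_h}(x - R_h) \big)$. The constants may depend on $h$.
\begin{enumerate}[label=(\alph*)]
\item\label{item:local} For all $x \in \integers$, we have $0 \le \proba(S_n = \lfloor n E \rfloor + x,\ \mV_h) - \kappa_h p_h(x) \le e^{-n^\beta - n^\delta}$.
\item\label{item:mass} We have $\kappa_h \ge e^{-n^\beta - C \log^2 n}$ and $\proba(\mV_h) \le C n^3 a_n e^{-n^\beta}$.
\item\label{item:blur} We have $\sigma_h \in J$ and $\mean(R_h^2) \le C M_h^2 n$.
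\item\label{item:next} We have $p_{h+1} \ge c\, n^{-1/2} p_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The clocks.} Two independent Poisson variables of means $u$ and $u'$ are equal with probability $e^{-(\sqrt{u} - \sqrt{u'})^2} \psi(\sqrt{u u'})$, where
\[
    \psi(u) = e^{-2u} \sum_{i \ge 0} \frac{u^{2i}}{i!^2} = \frac{1}{\pi} \int_0^\pi e^{-2 u (1 - \cos \theta)} d\theta.
\]
For a given $s \ge 1$, write $z = Z + s - n$, so that $U_n + s = v + z$. Conditionally on $(\mP, Y_n)$, the event $\mV_h(U_n + s)$ then has probability
\begin{equation}\label{eq:g}
    g(z) = e^{- \Lambda (\sqrt{v + z} - \sqrt{v})^2}\, \Psi_h\big( \sqrt{v (v + z)} \big),
    \quad \text{where} \quad
    \Lambda = \sum_{\ell \in \mL,\, \ell > h} 2^{-\ell},
    \quad
    \Psi_h(u) = \prod_{\ell \in \mL,\, \ell > h} \psi(2^{-\ell} u).
\end{equation}
Since $\Psi_h \le 1$, $\Lambda \ge 2^{-h-2}$ and $n \le v \le C n$, we have
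\begin{equation}\label{eq:g_tail}
    g(z) \le e^{-c d^2 / n} \qquad \text{whenever } 0 \le d \le n \text{ and } |z| \ge d.
\end{equation}
The integral formula gives $\psi(u) \ge c (1 + u)^{-1/2}$ and $|\psi'(u)| \le C (1 + u)^{-3/2}$. Hence
\[
    \left| \frac{d \log \Psi_h(u)}{d \log u} \right| \le C \sum_{\ell \ge 1} \min(2^{-\ell} u, 1) \le C \log(2 + u).
\]
As $\Psi_h(1) \ge e^{-2}$, it follows that $\Psi_h(v) \ge e^{-C \log^2 n}$. It also follows that $\Psi_h(\sqrt{v (v + z)}) \sim \Psi_h(v)$ uniformly for $|z| \le 2 \Delta$, so that
\begin{equation}\label{eq:g_window}
    c\, e^{-C z^2 / n} \le \frac{g(z)}{\Psi_h(v)} \le C e^{-c z^2 / n} \qquad \text{for } |z| \le 2 \Delta.
\end{equation}

\emph{The total weight.} Let $\Omega_m$ be the event that all the weights in $\mP$ are at most $m$. If $0 \le \theta \le 0.9\, m^{\beta - 1}$, then $\theta s \le 0.9\, s^\beta$ for all $s \le m$, and therefore
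\begin{equation}\label{eq:chernoff}
    \mean(e^{\theta Z};\ \Omega_m)
    \le \exp \Big( n \sum_{s \le m} r_s (e^{\theta s} - 1 - \theta s) \Big)
    \le \exp \Big( n \theta^2 \sum_s s^2 r_s e^{0.9 s^\beta} \Big)
    \le e^{C n \theta^2}.
\end{equation}
The weights being positive, we also have $\mean(e^{-\theta Z}) \le e^{C n \theta^2}$. We apply these bounds with $m = \sqrt{n}$ and with $\theta$ a small multiple of $\Delta / n$. Since $\proba(\Omega_m^c) \le C n e^{-m^\beta / 2}$ and $4 \delta < \beta$, the event $\Omega = \Omega_{\sqrt{n}} \cap \{ |Z| \le \Delta / 2 \}$ satisfies
\begin{equation}\label{eq:omega}
    \proba(\Omega^c) \le e^{-c n^{2 \delta}}.
\end{equation}

Now set $\chi_s = \proba(\mV_h(U_n + s) \cap \Omega_s)$. If $s \notin J$, then $|z| \ge \Delta / 2$ on $\Omega$, so \eqref{eq:g_tail} and \eqref{eq:omega} give
\begin{equation}\label{eq:chi_1}
    \chi_s \le e^{-c n^{2 \delta}} \qquad \text{for } s \notin J.
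\end{equation}
For $s < n - \Delta$ we need a second bound. Let $d = n - s$ and $m = \max(s, n/4)$. We have both $n^\beta - s^\beta \le \beta d s^{\beta - 1}$ and $n^\beta - s^\beta \le d n^{\beta - 1}$. Using the first inequality if $s \ge n/4$, the second one otherwise, and $\beta < 1/2$, we get $n^\beta - s^\beta \le d m^{\beta - 1} / 2$. We apply \eqref{eq:chernoff} with $\theta = 0.9\, m^{\beta - 1}$, for which $n \theta^2 \to 0$. Together with \eqref{eq:g_tail}, this yields
\[
    \chi_s \le \proba(Z \ge 0.9\, d,\ \Omega_m) + e^{-c d^2 / n}
    \le 2 e^{-0.81\, d m^{\beta - 1}} + e^{-c d / \sqrt{n}}
    \le 3 e^{-\frac{3}{2} (n^\beta - s^\beta)}.
\]
We raise this bound to the power $2/3$, raise \eqref{eq:chi_1} to the power $1/3$, and multiply:
\begin{equation}\label{eq:chi_2}
    e^{-s^\beta} \chi_s \le C e^{-n^\beta - c n^{2 \delta}} \qquad \text{for } s < n - \Delta.
\end{equation}
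For $s > n$, assumption~\eqref{eq:scale} gives $W_s / W_n \le e^{(s^\beta - n^\beta) / 2}$ when $n$ is large enough. Hence
\begin{equation}\label{eq:tail_sum}
    \sum_{s > n} e^{-s^\beta} \le \sum_{s > n} \frac{W_s}{W_n} e^{-s^\beta} \le C n e^{-n^\beta}.
\end{equation}

\emph{The heaviest point.} We use the Mecke formula \citep[Theorem~4.1]{LP18}: for a nonnegative function $\Phi$,
\[
    \mean \sum_{(s, y) \in \mP} \Phi\big( s, y, \mP - \delta_{(s, y)} \big) = \sum_{s, y} n e^{-s^\beta} f_s(y)\, \mean\, \Phi(s, y, \mP).
\]
If a point $(s, y)$ is added to $\mP$, the event $\mV_h$ becomes $\mV_h(U_n + s)$. On that event, $S_n - \lfloor n E \rfloor$ becomes $y + Q_s$, where
\[
    Q_s = Y_n + \lfloor (E - \mu) s \rfloor - \lfloor n E \rfloor + \sum_{\ell \in \mL,\, \ell \le h} M_\ell K_\ell(U_n + s).
\]
We define $\kappa_h$ and the law of $(\sigma_h, R_h)$ on $J \times \integers$ by
\begin{equation}\label{eq:def_pair}
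    \kappa_h\, \proba(\sigma_h = s,\ R_h = q) = n e^{-s^\beta}\, \proba\big( \Omega,\ \mV_h(U_n + s),\ Q_s = q \big).
\end{equation}
Say that a point of $\mP$ is \emph{good} if its weight is in $J$ and $\Omega$ holds after its removal. There is at most one good point. By the Mecke formula, $\kappa_h p_h(x)$ is exactly the probability that $S_n = \lfloor n E \rfloor + x$, that $\mV_h$ holds, and that there is a good point.

If there is no good point, then either $\mP$ is empty, in which case $\mV_h$ has conditional probability $e^{-\Lambda v}$, or a point of maximal weight fails to be good. Since $f_s \le 1$, the Mecke formula bounds the difference in~\ref{item:local} by
\[
    e^{-\Lambda v} + \sum_{s \notin J} n e^{-s^\beta} \chi_s + \sum_{s \in J} n e^{-s^\beta}\, \proba(\Omega^c).
\]
By \eqref{eq:window} and \eqref{eq:omega}--\eqref{eq:tail_sum}, this is at most $C n^2 e^{-n^\beta - c n^{2 \delta}}$, which proves~\ref{item:local}. Summing over all displacements $y$ of a point of maximal weight, we obtain in the same way
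\[
    \proba(\mV_h) \le e^{-\Lambda v} + C n \sum_{s \ge 1} W_s e^{-s^\beta} \chi_s \le C n^2 W_n e^{-n^\beta},
\]
where we used $W_s \le W_n$, \eqref{eq:window} and \eqref{eq:chi_2} for $s \le n$, and \eqref{eq:tail_sum} for $s > n$. This is the second half of~\ref{item:mass}.

\emph{The blur.} On $\Omega$, when $s$ runs through $J$, the number $z$ runs through the points of a translate of $\integers$ in an interval that contains $[-\sqrt{n}, \sqrt{n}]$ and is contained in $[-2 \Delta, 2 \Delta]$. Thus \eqref{eq:window} and \eqref{eq:g_window} give
\begin{equation}\label{eq:kappa}
    c \le \frac{\kappa_h}{n^{3/2} e^{-n^\beta} \Psi_h(v)} \le C,
\end{equation}
and the first half of~\ref{item:mass} follows.

Conditionally on $(\mP, Y_n)$, the clocks $K_\ell(U_n + s)$ with $\ell \le h$ are independent of $\mV_h(U_n + s)$. They have mean $-2^{-\ell} z$ and variance $2^{-\ell} (2 v + z)$. The other terms of $Q_s$ add up to $(Y_n - \mu n) + (E - \mu)(z - Z) + O(1)$. Therefore, on $\Omega$,
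\begin{align*}
    \sum_{s \in J} \mean\big( Q_s^2;\ \mV_h(U_n + s) \mid \mP, Y_n \big)
    &\le C \sum_{s \in J} g(z) \Big( (Y_n - \mu n)^2 + Z^2 + M_h^2 (n + z^2) \Big) \\
    &\le C \sqrt{n}\, \Psi_h(v) \Big( (Y_n - \mu n)^2 + Z^2 + M_h^2 n \Big).
\end{align*}
Taking expectations and using \eqref{eq:moments} and \eqref{eq:kappa}, we get~\ref{item:blur}.

Finally, the right-hand side of~\eqref{eq:def_pair} does not decrease when $h$ is replaced by $h + 1$, so $\kappa_{h+1} p_{h+1} \ge \kappa_h p_h$. By~\eqref{eq:kappa}, we have $\kappa_h / \kappa_{h+1} \ge c\, \psi(2^{-h-1} v) \ge c\, n^{-1/2}$. This proves~\ref{item:next}.
\end{proof}

\section{Intermediate Scales: Every Law Is a Limit}\label{sec:universal}

A clock does not stay enormous forever. When $n$ grows, there comes a period during which its fluctuations blur the profile at the scale $a_n$. We deal with this by letting the two variables take turns. The law of $X_n$ is proportional to the product of their laws, so it is enough that one of them has the desired profile while the other one is flat.

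Choose sets $I_k \subset \reals$, each a finite union of bounded intervals of positive length, whose uniform laws converge weakly to $\nu$. To obtain them, approximate $\nu$ by uniform laws on finite sets and thicken the points. For $s \ge 1$, we call \emph{shape $k$} the profile $f_s = \one_{a_s I_k}$, and we call \emph{flat} the profile $f_s(y) = e^{-|y| / W_s}$.

Consider positive integers $(M_k)_{k \ge k_0}$ and $(T_k)_{k \ge k_0}$ such that
\begin{equation}\label{eq:schedule}
    T_k \ge k, \qquad I_k \cup I_{k+1} \subset [-T_k, T_k], \qquad T_{k+1} \ge 27\, T_k, \qquad M_{k+1} > e^{6 T_k} M_k.
\end{equation}
We build $S_n$ as in Section~\ref{sec:block} with the even clocks. We build $S'_n$ independently, with the odd clocks and with $(\tau_C, \tau_D)$ in place of $(\tau_A, \tau_B)$. Their profiles are zero for $s < T_{k_0}$. For $k \ge k_0$, they are given by the following table, and they satisfy~\eqref{eq:profile} by~\eqref{eq:schedule}.
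\begin{center}
\begin{tabular}{l|ccc}
 & $T_k \le s < 3 T_k$ & $3 T_k \le s < 9 T_k$ & $9 T_k \le s < T_{k+1}$ \\ \hline
variable that owns clock $k$ & shape $k$ & shape $k$ & shape $k + 1$ \\
other variable & shape $k$ & flat & flat
\end{tabular}
\end{center}
Only weights $s \ge k_0$ and clocks $\ell \ge k_0$ are used. The masses added to the two Skellam jump measures are thus bounded by the tails of fixed convergent series. We fix $k_0$ so that they are as small as required.

\begin{lemma}[One stage]\label{th:stage}
Fix $k > k_0$ and the value of $M_k$. If $T_k$ is large enough, then the following holds whatever the other integers in~\eqref{eq:schedule} are. For every $n$ with $T_k / 2 \le n < T_{k+1} / 2$, the law of $(X_n - n E) / a_n$ is within L\'evy distance $1 / k$ of a mixture of the uniform laws on $I_k$ and $I_{k+1}$.
\end{lemma}

Part~\ref{item:universal} of Proposition~\ref{th:main} follows from this lemma. Indeed, we choose $M_{k_0}, T_{k_0}, M_{k_0 + 1}, T_{k_0 + 1}, \dots$ in this order, each one large enough. The stages cover all large $n$, and the mixtures converge to $\nu$.

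We now prove Lemma~\ref{th:stage}. From here to the end of the section, the constants and the $o(\cdot)$ terms may depend on $k$ and $M_k$, but not on the other integers in~\eqref{eq:schedule}. Primes refer to $S'_n$, and $\| \cdot \|$ is the $\ell^1$ norm on $\integers$.

Let $h = k$ if $n \le 6 T_k$, and $h = k + 1$ otherwise. In both cases $n \le 6 T_h$, so $M_\ell > e^n M_{\ell - 1}$ for all $\ell > h$. Let $\Sigma$ be the sum of $|Y_n|$, of $|Y'_n|$, and of the absolute values of the clocks of both variables. Suppose that $S_n = S'_n$ and that $\mV_h \cap \mV'_h$ fails, and let $\ell > h$ be the largest index of a nonzero clock. The equality forces $M_\ell \le M_{\ell - 1} \Sigma$, hence $\Sigma > e^n$. Since $\mean(\Sigma) \le C n$, this has probability at most $C n e^{-n}$.

We apply Lemma~\ref{th:profile} to both variables with this value of $h$, with one exception: for the owner of clock $k$, the events $\mV_k$ and $\mV_{k+1}$ coincide, and we always use the value $k$. Write $\kappa, p$ and $\kappa', p'$ for the results. By independence, \ref{item:local} and \ref{item:mass},
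\[
    \sum_{x \in \integers} \Big| \proba(S_n = S'_n = \lfloor n E \rfloor + x) - \kappa \kappa' p(x) p'(x) \Big|
    \le C n e^{-n} + C n^3 a_n e^{-2 n^\beta - n^\delta}
    = o\Big( \frac{\kappa \kappa' a_n}{\sqrt{n}} \Big).
\]
It is therefore enough to find $\omega \ge c\, n^{-1/2}$ and $\alpha \in [0, 1]$, which may depend on $n$, such that
\begin{equation}\label{eq:goal}
    \big\| \omega^{-1} p\, p' - \alpha \one_{a_n I_k} - (1 - \alpha) \one_{a_n I_{k+1}} \big\| = o(a_n).
\end{equation}
Indeed, $X_n - \lfloor n E \rfloor$ is then at total variation distance $o(1)$ from a mixture of the uniform laws on $a_n I_k \cap \integers$ and $a_n I_{k+1} \cap \integers$. This gives the lemma, because $n \ge T_k / 2$.

Statement~\eqref{eq:goal} is symmetric in $p$ and $p'$, so we may exchange their names. We take $n$ so large that $\Delta < n / 3$. For either variable, \eqref{eq:window} and \ref{item:blur} give $a_{\sigma_k} \sim a_n$ and $\mean |R_k| \le C \sqrt{n} = o(a_n)$. Hence, if $I$ is $I_k$ or $I_{k+1}$,
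\begin{equation}\label{eq:shape}
    \mean \big\| \one_{a_{\sigma_k} I}(\,\cdot - R_k) - \one_{a_n I} \big\|
    \le C\, \mean\big( 1 + |R_k| + |a_{\sigma_k} - a_n| \big) = o(a_n).
\end{equation}

\subsection{$T_k / 2 \le n \le 6 T_k$ and the two variables exchange roles}

Here $h = k$. According to the table, one of the variables has shape $k$ for all $s \in J$. It is the owner of clock $k - 1$ if $n \le 2 T_k$, and the owner of clock $k$ otherwise. Let $p$ correspond to this variable. By~\eqref{eq:shape}, we have $\| p - \one_{a_n I_k} \| = o(a_n)$.

For each $s \in J$, the other variable either has shape $k$ or is flat. In the flat case, for $x \in a_n I_k$,
\[
    0 \le 1 - e^{-|x - R'_k| / W_s} \le C\, \frac{a_n + |R'_k|}{n a_n}.
\]
Together with~\eqref{eq:shape}, this shows that $\| (1 - p') \one_{a_n I_k} \| = o(a_n)$. Since $0 \le p' \le 1$, we conclude that
\[
    \| p\, p' - \one_{a_n I_k} \| \le \| p - \one_{a_n I_k} \| + \| (1 - p') \one_{a_n I_k} \| = o(a_n).
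\]
This is~\eqref{eq:goal} with $\omega = \alpha = 1$.

\subsection{$6 T_k < n < T_{k+1} / 2$ and one variable is flat}

Here $J \subset [3 T_k, T_{k+1})$. Let $p = p_k$ correspond to the owner of clock $k$, and $p' = p'_{k+1}$ to the other variable. With $\alpha = \proba(\sigma_k < 9 T_k)$, estimate~\eqref{eq:shape} gives
\[
    \| p - \alpha \one_{a_n I_k} - (1 - \alpha) \one_{a_n I_{k+1}} \| = o(a_n).
\]
The other variable is flat for all $s \in J$, and $W_s \ge n a_n / 2$ for these $s$. In particular $p'_k(0) \to 1$, so that $\omega = p'(0)$ is at least $c\, n^{-1/2}$ by~\ref{item:next}. We have no useful bound on $R'_{k+1}$. However, whatever its law, $p'$ is an average of translates of flat profiles, and so
\[
    e^{-2 |x| / (n a_n)} \le \omega^{-1} p'(x) \le e^{2 |x| / (n a_n)}.
\]
Thus $\omega^{-1} p'(x) \to 1$ uniformly for $|x| \le \sqrt{n}\, a_n$. For the other values of $x$, we use $\omega^{-1} p'(x) \le C \sqrt{n}$ and Chebyshev's inequality:
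\[
    \sum_{|x| > \sqrt{n}\, a_n} p(x) \le C a_n\, \proba\big( |R_k| > \sqrt{n}\, a_n / 2 \big) \le \frac{C}{a_n}.
\]
Hence $\| \omega^{-1} p\, p' - p \| = o(a_n)$. This proves~\eqref{eq:goal} and completes the proof of Lemma~\ref{th:stage}.

\section{Extreme Scales: Some Laws Are Excluded}

We turn to part~\ref{item:scales} of Proposition~\ref{th:main}. The measures $\lambda$ and $\lambda'$ are now arbitrary, and the constants may depend on them. We list the jump types of positive rate of both variables in one family, with rates $\lambda_i$. Let $\mE$ be the set of finitely supported vectors $N = (N_i)$ of jump counts for which the two sums are equal, and write $|N| = \sum_i N_i$. For real $t > 0$, consider the law on $\mE$ given by
\[
    \proba_t(N) = \frac{1}{G(t)} \prod_i \frac{(t \lambda_i)^{N_i}}{N_i!},
\]
where $G(t)$ is the normalizing constant. Then $X_n$ is the common value of the two sums under $\proba_n$.

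The function $F(u) = \log G(e^u)$ satisfies $0 \le F(u) \le C e^u$. For $t = e^u$, we have $F'(u) = \mean_t |N|$ and $F''(u) = \var_t |N|$. By convexity,
\begin{equation}\label{eq:jumps}
    \mean_t |N| = F'(u) \le F(u + 1) - F(u) \le C t.
\end{equation}

\subsection{$a_n$ is at least of order $\sqrt{n}$}

Since $\nu$ is not a Dirac measure, there is a vector $g \in \mE$ for which the common value $w$ of the two sums is nonzero.

\begin{lemma}[Small shifts]\label{th:shifts}
If $k = k(n)$ is a positive integer with $k = o(\sqrt{n})$, then $\dtv(X_n, X_n + k w) \to 0$.
\end{lemma}

\begin{proof}
Under $\proba_n$, the density of the law of $N + k g$ with respect to that of $N$ is
\[
    L_k(N) = \prod_i \frac{N_i (N_i - 1) \cdots (N_i - k g_i + 1)}{(n \lambda_i)^{k g_i}}.
\]
For $\epsilon > 0$, let $\Gamma$ be the set of $N \in \mE$ such that $N_i \ge \epsilon n$ whenever $g_i > 0$. If $N \notin \Gamma$ and $|N| \le r n$, then $L_1(N + g) \le C \epsilon (r + 1)^{|g|}$ for $n$ large enough. Since $\proba_n(N) = L_1(N + g)\, \proba_n(N + g)$, we deduce from~\eqref{eq:jumps} that
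\[
    \limsup_n \proba_n(\Gamma^c) \le \frac{C}{r} + C \epsilon (r + 1)^{|g|}.
\]
This can be made arbitrarily small by choosing first $r$, then $\epsilon$.

On $\Gamma$, we have $L_k^2 \le \big( 1 - \frac{2 k |g|}{\epsilon n} \big)^{-k |g|} L_{2k} = (1 + o(1)) L_{2k}$. Moreover, $\mean_n(L_{2k}) = 1$ and $\mean_n(L_k;\ \Gamma) = \proba_n(N + k g \in \Gamma) \ge \proba_n(\Gamma)$. Expanding the square, we get
\[
    \mean_n\big( (L_k - 1)^2;\ \Gamma \big) \le \proba_n(\Gamma^c) + o(1).
\]
So $L_k \to 1$ in probability, and $\dtv(N, N + k g) = \mean_n \max(1 - L_k, 0)$ tends to $0$.
\end{proof}

If $a_n = o(\sqrt{n})$ along a subsequence, we can apply Lemma~\ref{th:shifts} with $k / a_n \to +\infty$ along this subsequence, which contradicts the tightness of $(X_n - b_n) / a_n$. Hence $a_n \ge c \sqrt{n}$.

Now suppose that $a_n = O(\sqrt{n})$ along a subsequence. Lemma~\ref{th:shifts} can be restated as
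\[
    \lim_{\eta \to 0}\ \limsup_n\ \max_{1 \le k \le \eta \sqrt{n}} \dtv(X_n, X_n + k w) = 0.
\]
For $y > 0$, we take $k = \lfloor y a_n / |w| \rfloor$. The total variation distance is lower semicontinuous for weak convergence, so $\dtv(\nu, \nu * \delta_y) \to 0$ as $y \to 0$. Thus $\nu$ is the limit in total variation of its convolutions with the uniform laws on $[0, y]$. These have densities, and therefore so does $\nu$.

\subsection{$\log a_n$ is at most of order $\sqrt{n}$}

We bound the speed at which the law of $X_n$ moves, by the argument of the Cram\'er--Rao inequality. For any event, the derivative of its probability with respect to $u = \log t$ is the covariance of its indicator with $|N|$, which is at most $\sqrt{F''(u)}$ in absolute value. By the Cauchy--Schwarz inequality on each unit interval and by~\eqref{eq:jumps},
\begin{equation}\label{eq:length}
    \sum_{m = 1}^{n - 1} \dtv(X_m, X_{m+1})
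    \le \int_0^{\log n} \sqrt{F''(u)}\, du
    \le \sum_{j = 1}^{\lceil \log n \rceil} \sqrt{F'(j)}
    \le C \sqrt{n}.
\end{equation}

The density of $\proba_{m+1}$ with respect to $\proba_m$ is at most $e^{|N| / m}$. By~\eqref{eq:jumps}, for every set $A$ and every $r > 0$,
\[
    \proba(X_{m+1} \in A) \le e^r\, \proba(X_m \in A) + C / r.
\]
So $(X_{m+1} - b_m) / a_m$ is tight. As $(X_{m+1} - b_{m+1}) / a_{m+1}$ converges to a law that is not a Dirac measure, the ratio $a_{m+1} / a_m$ is bounded by some $B \ge 1$.

Next, there are $\epsilon > 0$ and $m_0$ such that $\dtv(X_m, X_{m'}) \ge \epsilon$ whenever $m, m' \ge m_0$ and $a_{m'} \ge 2 a_m$. Otherwise, a subsequence of $(X_m)$ would converge to $\nu$ under two normalizations whose scales have ratio at least $2$. This is excluded by the convergence of types theorem \citep[Section~VIII.2]{F71}, according to which that ratio must tend to $1$.

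Define $m_{j+1}$ as the first index after $m_j$, if there is one, such that $a_{m_{j+1}} \ge 2 a_{m_j}$. By~\eqref{eq:length}, the number of indices $m_j \le n$ is at most $1 + C \sqrt{n} / \epsilon$. From $m_j$ up to and including the next such index, the sequence $(a_m)$ stays below $2 B a_{m_j}$. Hence $a_n \le a_{m_0} (2 B)^{1 + C \sqrt{n} / \epsilon}$ for all $n \ge m_0$, which ends the proof of Proposition~\ref{th:main}.

\begin{thebibliography}{99}

\bibitem[Armend\'ariz and Loulakis(2011)]{AL11}
I.~Armend\'ariz and M.~Loulakis.
Conditional distribution of heavy tailed random variables on large deviations of their sum.
\emph{Stochastic Processes and their Applications}, 121:1138--1147, 2011.

\bibitem[de~Panafieu and Durand(2021)]{PD21}
\'E.~de~Panafieu and F.~Durand.
Limit distribution of two Skellam distributions, conditionally on their equality.
arXiv:2102.10835, 2021.

\bibitem[DeSalvo(2026)]{DS26}
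S.~DeSalvo.
Two moments suffice for Bessel approximation: conditioned differences, contingency tables, and probabilistic divide-and-conquer.
arXiv:2611.00263, 2026.

\bibitem[Doeblin(1940)]{D40}
W.~Doeblin.
Sur l'ensemble de puissances d'une loi de probabilit\'e.
\emph{Studia Mathematica}, 9:71--96, 1940.

\bibitem[Feller(1971)]{F71}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~II, second edition.
Wiley, 1971.

\bibitem[Holst(1979)]{H79}
L.~Holst.
Two conditional limit theorems with applications.
\emph{Annals of Statistics}, 7:551--557, 1979.

\bibitem[Janson(2001)]{J01}
S.~Janson.
Moment convergence in conditional limit theorems.
\emph{Journal of Applied Probability}, 38:421--437, 2001.

\bibitem[Klein et~al.(2019)]{KLP19}
T.~Klein, A.~Lagnoux and P.~Petit.
A conditional Berry--Esseen inequality.
arXiv:1901.09911, 2019.

\bibitem[Last and Penrose(2018)]{LP18}
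G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}.
Cambridge University Press, 2018.

\bibitem[Liggett(1968)]{L68}
T.~M. Liggett.
An invariance principle for conditioned sums of independent random variables.
\emph{Journal of Mathematics and Mechanics}, 18:559--570, 1968.

\bibitem[Nagaev(1969)]{N69}
A.~V. Nagaev.
Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold.~I.
\emph{Theory of Probability and its Applications}, 14:51--64, 1969.

\bibitem[Nakajima and Noda(2026)]{NN26}
S.~Nakajima and R.~Noda.
Scaling limit of the collision measure for two-dimensional random walks.
arXiv:2610.03115, 2026.

\end{thebibliography}

\end{document}
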